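# The Identifiability of Covarion Models from Pairs of Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a covarion model a site moves among $c$ hidden classes as it changes among $\kappa$ observable bases. We determine how many classes can be resolved when sequences are compared only two at a time. Generic parameters are determined up to finitely many alternatives exactly when $c\le\kappa-1$ in the general model, exactly when $c\le\kappa^2-\kappa-2$ in the equal stationary distribution model, and exactly when $c$ is at most an explicit number asymptotic to $(2+\sqrt2)\kappa$ in the scaled model. For DNA these limits are 3, 10 and 6. Beyond them, generic parameters lie in continuous families that no pairwise comparison separates. For the scaled model we also prove uniqueness to within four classes of the limit.

**Index terms:** phylogenetics, covarion models, pairwise comparisons, identifiability

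## I. Introduction

Distance methods and pairwise composite likelihood see an alignment only through the joint distributions of bases in pairs of sequences. A model that is identifiable from its full distribution need not be identifiable from these. Pairs do not determine the parameters of the general Markov model [5], and under rate variation across sites they can fail to determine even the tree [4], [18]. On the other hand, Wu and Susko [22] showed that pairs suffice for GTR+$\Gamma$, given two distinct non-zero eigenvalues of the rate matrix and two distinct distances. That model describes heterogeneity by a single number.

Covarion models describe it by an entire hidden Markov process. Tuffley and Steel [19] studied when pairwise comparisons confuse their two-class model with rate variation across sites. Allman and Rhodes [1], [2] proved generic identifiability for three nested models, $\mathrm{sCov}\subset\mathrm{eCov}\subset\mathrm{Cov}$. On a known tree, their result requires $c\le\kappa$ for the first two and $c<\kappa$ for the third. They recover the rate matrix from six taxa, and turn to pairs only afterwards, for the edge lengths. A remark in their Section VII exhibits two rate matrices with $c=\kappa=2$ that pairs cannot distinguish.

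This suggests a question that seems not to have been raised: *how many covarion classes can pairwise comparisons resolve?* We find the exact limit for each of the three models. For $\mathrm{Cov}$ it is $c<\kappa$, the inequality that appears in [2] for an unrelated reason. For the submodels it extends well past $\kappa$, and it is largest for the middle model.

Our negative results are dimension counts, in the spirit of those for aggregated Markov processes [8]. The main work is to show that these counts are sharp. For $\mathrm{sCov}$ the problem also resembles the recovery of a Markov chain from the joint law of its occupation times [14]. Here, however, only one unknown linear combination of those times matters, and its Laplace transform is seen at only $\kappa-1$ points.

Section II describes the models and Section III states the results. The remaining sections contain the proofs.

## II. The Covarion Models and Their Two-Taxon Curves

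Fix $c,\kappa\ge2$ and put $m=c\kappa$. A state is a pair $(i,j)$ of a class $i\in[c]$ and a base $j\in[\kappa]$.

In the *general model* $\mathrm{Cov}(c,\kappa)$ of [20], the rate matrix $R$ allows two kinds of move:

1. A base change $(i,j)\to(i,l)$ has rate $q^i_{jl}\ge0$, an entry of a rate matrix $Q_i$. The $Q_i$ are distinct.
2. A class switch $(i,j)\to(i',j)$ has rate $s^j_{ii'}\ge0$.

The matrix $R$ is reversible with respect to a positive probability vector $\mu$, which we regard as part of the parameter.

In the *equal stationary distribution model* $\mathrm{eCov}(c,\kappa)$ of [10], we have $\mu=\sigma\otimes\pi$, and switching does not depend on the base. Thus
$$R=\operatorname{diag}(Q_1,\dots,Q_c)+S\otimes I_\kappa .$$
The *scaled model* $\mathrm{sCov}(c,\kappa)$ of [11] further requires $Q_i=r_iQ$, where the $r_i\ge0$ are distinct and $Q$ has positive off-diagonal entries.

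Let $J=\mathbf 1_c\otimes I_\kappa$ be the $m\times\kappa$ matrix that forgets the class. The bases at two leaves a distance $t$ apart have joint distribution
$$N_R(t)=J^T\operatorname{diag}(\mu)\,e^{tR}J .$$
We call $N_R$ the *two-taxon curve*. Two rate matrices of the same model are *pairwise equivalent* if their curves are the same function of $t$. Such matrices give the same pairwise distributions on every metric tree.

We measure time in expected base changes, so that $\operatorname{tr}N_R'(0)=-1$. (In [2] class switches are counted too, which only changes the unit.) Since the curve reveals the scale of $R$, we ignore this normalization in Sections IV–VII. *Generic* means outside a set of Lebesgue measure zero.

## III. Statement of Results and Overview

For $d\ge1$, let $\gamma(d)$ be the largest integer $c$ with $(c-d)^2\le\binom{c-1}2$. Explicitly,
$$\gamma(d)=\left\lfloor\tfrac12\left(4d-3+\sqrt{8d^2-24d+17}\right)\right\rfloor\sim(2+\sqrt2)\,d .$$

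**Theorem 1.** *A generic rate matrix is pairwise equivalent to only finitely many others if and only if*

- *(a) $c\le\kappa-1$, for $\mathrm{Cov}(c,\kappa)$;*
- *(b) $c\le\kappa^2-\kappa-2$, for $\mathrm{eCov}(c,\kappa)$;*
- *(c) $c\le\gamma(\kappa-1)$, for $\mathrm{sCov}(c,\kappa)$.*

*For larger $c$, a generic equivalence class contains a manifold of dimension, respectively,*
$$\tfrac12\kappa(c-1)(c-\kappa+1),\qquad \tfrac12(c-1)(c-\kappa^2+\kappa+2),\qquad (c-\kappa+1)^2-\tbinom{c-1}2 .$$

For the scaled model we prove more.

**Theorem 2.** *Consider $\mathrm{sCov}(c,\kappa)$.*

- *(a) Fix any $Q$, and let $d$ be the number of its distinct non-zero eigenvalues. For generic $(\sigma,S,r)$, the equivalence class of $R$ is finite if and only if $c\le\gamma(d)$.*
- *(b) If $\kappa\ge3$ and $c\le\gamma(\kappa-2)$, then a generic $R$ is determined by its curve, up to permutation of classes.*

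The largest admissible values of $c$ are as follows.

| | Cov, finite | eCov, finite | sCov, finite | sCov, proved unique |
|---|---|---|---|---|
| DNA, $\kappa=4$ | 3 | 10 | 6 | 3 |
| Proteins, $\kappa=20$ | 19 | 378 | 61 | 57 |
| Codons, $\kappa=61$ | 60 | 3658 | 201 | 197 |

The limits are not monotone because specializing the model shrinks the space of curves as well as the space of parameters. For $\mathrm{sCov}$, once $Q$ is known, the curve amounts to just $\kappa-1$ scalar functions.

A tree supplies only finitely many points of the curve, at unknown times. With enough taxa, nothing is lost by this.

**Theorem 3.** *Let $\kappa\ge3$, let $\mathcal M$ be the set of normalized rate matrices of one of the three models, and let $T$ be a binary tree with $n$ leaves, where $2n-3>\dim\mathcal M$. Take generic $R\in\mathcal M$ and generic edge lengths. Then a metric tree and a matrix $\tilde R\in\mathcal M$ produce the same pairwise distributions if and only if the metric trees coincide and $\tilde R$ is pairwise equivalent to $R$.*

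Thus Theorems 1 and 2(b) describe the pairwise distributions on any such tree. For example, 22 taxa suffice for $\mathrm{Cov}(3,4)$. We have not tried to optimize this number.

Finiteness cannot always be strengthened to uniqueness, as Remark 1 shows. For $\mathrm{Cov}$ and $\mathrm{eCov}$ we do not determine when the finite class is a single matrix up to permutation of classes.

Section IV reduces finiteness to the injectivity of a differential at one point. We find such a point by degenerating each model in a different way. Fast switching in $\mathrm{Cov}$ leads to matchings in a complete graph (Section V). Nearly scalar substitution matrices in $\mathrm{eCov}$ lead to partial fractions (Section VI). For $\mathrm{sCov}$, a plane curve breaks into lines, and we interpolate at their intersections (Section VII). Section VIII proves Theorem 3.

## IV. Symmetrizing Covarion Rate Matrices

Let $u=\sqrt\mu$, taken entrywise, and put
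$$A=\operatorname{diag}(u)R\operatorname{diag}(u)^{-1},\qquad V=\operatorname{diag}(u)J .$$
Then $A$ is symmetric and $N_R(t)=V^Te^{tA}V$. Call the matrices $V^TA^kV$ the *moments*.

The difference of two moment sequences satisfies a linear recurrence of order $2m$. Hence the equivalence classes are the fibers of the map $\Phi$ that lists the moments up to any fixed order at least $2m$. At a given point, the kernel of $d\Phi$ stabilizes as this order grows, so in testing injectivity we may use all the moments.

We need two standard facts.

**Lemma 4.** *Let $\Phi$ be a rational map on $\mathbb R^a$.*

- *(i) If $d\Phi$ is injective at one point, then the fiber through a generic point is finite.*
- *(ii) If $\Phi$ maps a non-empty open set into the smooth image of a manifold of dimension $k<a$, then a generic point lies on a manifold of dimension $a-k$ contained in its fiber.*

*Proof.* In (i), the complex points where $d\Phi$ is not injective form a proper subvariety, whose image has smaller dimension than the image of $\Phi$. A generic fiber avoids this subvariety, so it is a discrete algebraic set and hence finite. In (ii), $d\Phi$ has rank at most $k$ on the open set, and hence everywhere. Apply the constant rank theorem where the rank is largest. ∎

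Call $(A,V)$ *minimal* if the columns of the matrices $A^kV$ span the whole space. Equivalently, $V^T$ annihilates no eigenvector of $A$. The next lemma is an infinitesimal form of the uniqueness of minimal realizations [12].

**Lemma 5.** *Let $A$ be real symmetric of size $m$, and let $(A,V)$ be minimal. Suppose all moments have zero derivative in the direction $(\dot A,\dot V)$, with $\dot A$ symmetric. Then for some skew-symmetric $X$,*
$$\dot A=XA-AX,\qquad \dot V=XV .$$

*Proof.* The matrix $C=(V,AV,\dots,A^mV)$ has full row rank, and $\dot C^TC+C^T\dot C=0$. If $Cy=0$, then $C^T\dot Cy=0$, so $\dot Cy=0$. Thus $\dot C=XC$ for some $X$. Now $C^T(X^T+X)C=0$ shows that $X$ is skew.

The first block of $\dot C=XC$ is $\dot V=XV$. Consecutive blocks give $XA^{k+1}V=\dot AA^kV+AXA^kV$ for $k<m$, and minimality yields the formula for $\dot A$. ∎

## V. Identifying a General Covarion Rate Matrix

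As coordinates on $\mathrm{Cov}(c,\kappa)$ take $\mu$ and the fluxes $\mu_xR_{xy}$, one for each unordered pair of states joined by an allowed move. There are $\frac12m(c+\kappa)-1$ coordinates, and $\Phi$ is rational in them.

Diagonalizing $A$ as in [2, Section IV] gives $N_R(t)=K^Te^{tB}K$, where $B=\operatorname{diag}(0,\beta_2,\dots,\beta_m)$. Let $\pi$ be the distribution of bases. Then $K\operatorname{diag}(\pi)^{-1/2}$ is an isometric embedding of $\mathbb R^\kappa$ in $\mathbb R^m$ that sends $\sqrt\pi$ to the first coordinate vector. The triples $(B,\pi,K)$ therefore form a manifold of dimension
$$(m-1)+(\kappa-1)+\Big[(m-1)(\kappa-1)-\tbinom\kappa2\Big]=m\kappa-1-\tbinom\kappa2 .$$
The number of coordinates exceeds this by $\frac12\kappa(c-1)(c-\kappa+1)$. Lemma 4(ii) proves the claims for $c\ge\kappa$.

For the converse, consider the following linear system in unknowns $y^j_{ii'}=-y^j_{i'i}$:
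$$\sum_{i'\ne i}\Big[(q^i_{jl}+q^{i'}_{jl})\,y^j_{ii'}-(q^i_{lj}+q^{i'}_{lj})\,y^l_{ii'}\Big]=0\qquad(i\in[c],\ j\ne l).\tag{1}$$

**Lemma 6.** *Let $c\le\kappa$. Suppose (1) has only the zero solution for some $Q_1,\dots,Q_c$, each reversible with respect to a positive vector. Then $d\Phi$ is injective at some point.*

*Proof.* Group the states by base, so that matrices have $c\times c$ blocks indexed by $j,l$ and $u$ has blocks $u_j$. Throughout the model, $A_{jl}$ is diagonal for $j\ne l$, and column $l$ of $V$ is $u_l$ placed in block $l$. Call a parameter *rigid* if zero is the only skew matrix $X$ such that
$$X_{jl}u_l=0\quad\text{and}\quad (XA-AX)_{jl}\text{ is diagonal}\qquad(j\ne l).\tag{2}$$
By Lemma 5, $d\Phi$ is injective at any parameter that is both minimal and rigid. Each property is the non-vanishing of some minor, and these minors are analytic on the connected domain $\mu>0$. It suffices to give an example of each property separately.

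For minimality, choose linearly independent positive probability vectors $\pi_i$. Take no switching, class weights $1/c$, and substitution matrices $i(\mathbf 1\pi_i^T-I)$. An eigenvector of $A$ with non-zero eigenvalue is supported on one class, where $V^T$ is injective. On the null space, $V^T$ is injective because the $\pi_i$ are independent.

For rigidity, take the given $Q_i$ and a positive $\mu$ whose restriction to class $i$ makes $Q_i$ reversible. Use substitution matrices $\epsilon Q_i$ and switching rates $s^j_{ii'}=j\mu_{i'j}/|u_j|^2$. Then
$$A=\bigoplus_jS_j+\epsilon B,\qquad S_j=-j\big(I-u_ju_j^T/|u_j|^2\big).$$
For $j\ne l$, the block $B_{jl}$ is diagonal, with entries $u_{ij}q^i_{jl}/u_{il}=u_{il}q^i_{lj}/u_{ij}$.

Write $X_{jj}=X_j$ and $X_{jl}=\epsilon Y_{jl}$, and divide (2) by $\epsilon$. The resulting linear system is polynomial in $\epsilon$, so it is enough to show that it has only the zero solution at $\epsilon=0$. There it says that $Y_{jl}u_l=0$, that $u_j^TY_{jl}=0$, and that
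$$(j-l)Y_{jl}+X_jB_{jl}-B_{jl}X_l\quad\text{is diagonal}.\tag{3}$$

Multiply (3) by $\operatorname{diag}(u_j)$ on the left and by $\operatorname{diag}(u_l)$ on the right. The first term then has zero row and column sums. The other two together have entries
$$q^{i'}_{jl}\,y^j_{ii'}-q^i_{lj}\,y^l_{ii'},\qquad\text{where } y^j_{ii'}=u_{ij}u_{i'j}(X_j)_{ii'} .$$
The $i$th row and column sums of a diagonal matrix agree, and equating them gives (1). Hence every $X_j$ is zero. Now (3) makes $Y_{jl}$ diagonal, and $Y_{jl}u_l=0$ forces $Y_{jl}=0$. ∎

**Lemma 7.** *If $c\le\kappa-1$, there exist $Q_i$ as in Lemma 6.*

*Proof.* We may assume $c=\kappa-1$, since a solution for a subset of the classes extends by zero to a solution for all of them.

We let each $Q_i$ be supported on a forest in the complete graph on the bases. On a forest, any positive rates in the two directions of each edge give a reversible matrix. If an edge $\{j,l\}$ belongs only to the forest of class $i$, then equation (1) at any other class $k$ reads
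$$y^l_{ik}=(q^i_{jl}/q^i_{lj})\,y^j_{ik}.\tag{4}$$
The ratios in (4), one for each such edge, are independent variables. We choose them generically.

*Case 1: $\kappa$ is even.* Partition the edges into $\kappa-1$ perfect matchings, and give one to each class. The matchings of classes $i$ and $k$ form disjoint cycles covering all bases. Applying (4) around a cycle multiplies $y^j_{ik}$ by a non-constant monomial in the ratios. Hence $y^j_{ik}=0$.

*Case 2: $\kappa$ is odd.* Label the bases by $\mathbb Z/\kappa$, and the classes by its non-zero elements. The matching
$$M_i=\{\{j,l\}:j\ne l,\ j+l=2i\}$$
covers every base except $i$. Give class $i$ the matching $M_i$ and the extra edge $\{i,-i\}$, with rates $q^i_{i,-i}=1$ and $q^i_{-i,i}=0$. Having only the zero solution is an open condition, so these zero rates can be made positive at the end.

The graph $M_i\cup M_k$ consists of cycles and one path from $i$ to $k$. By (4), the vector $y_{ik}$ vanishes on the cycles and is determined on the path by any one entry. In particular,
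$$y^k_{ik}=g_{ik}\,y^i_{ik},$$
where $g_{ik}$ is the product of the ratios along the path from $i$ to $k$.

Suppose $k\ne\pm i$. Equation (1) for the edge $\{k,-k\}$ at class $i$ is $y^k_{ik}=y^{-k}_{i,-k}$. Combining this with the analogous equations at classes $-i$, $k$ and $-k$ gives
$$y^i_{ik}=g_{ik}\,g_{k,-i}\,g_{-i,-k}\,g_{-k,i}\;y^i_{ik}.$$
The multiplier is the monomial of a closed walk $i\to k\to-i\to-k\to i$, and we claim it is not constant. If it were, each edge of $M_i$ would be crossed equally often in both directions. The displacements $l-j$ of the steps $j\to l$ in $M_i$ would then sum to zero in $\mathbb Z/\kappa$.

Such steps occur only on the paths $i\to k$ and $-k\to i$. The reflection $x\mapsto i+k-x$ exchanges $M_i$ and $M_k$ and reverses the first path. The steps in $M_i$ therefore account for half of its displacement, namely $(k-i)/2$. On the second path they likewise contribute $(i+k)/2$. The total is $k\ne0$, which proves the claim. Thus $y_{ik}=0$ whenever $k\ne\pm i$.

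Finally, equation (1) for the edge $\{k,-k\}$ at class $k$ now reads $y^k_{k,-k}=y^{-k}_{k,-k}$. Since $g_{k,-k}\ne1$, we get $y_{k,-k}=0$. ∎

Lemmas 4(i), 6 and 7 complete the proof of Theorem 1(a).

## VI. Identifying a Rate Matrix with Equal Stationary Distributions

The vector $\pi$ is read from $N_R(0)$, so we fix it. Put $v=\sqrt\sigma$ and $\hat S=\operatorname{diag}(v)S\operatorname{diag}(v)^{-1}$. Symmetrize each $Q_i$ in the same way using $\sqrt\pi$, and let $A_i$ be its restriction to $(\sqrt\pi)^\perp$. The $A_i$ range over a full-dimensional set of symmetric matrices of size $\kappa-1$.

The matrix $\operatorname{diag}(\pi)^{-1/2}N_R(t)\operatorname{diag}(\pi)^{-1/2}$ fixes $\sqrt\pi$. On the orthogonal complement it equals
$$(v\otimes I)^T\exp\Big(t\big[\textstyle\bigoplus_iA_i+\hat S\otimes I\big]\Big)(v\otimes I).\tag{5}$$

Let $D=\binom\kappa2-1$, and let $E_1,\dots,E_D$ be a basis of the traceless symmetric matrices of size $\kappa-1$. Write $A_i=a_iI+\sum_\alpha b_{i\alpha}E_\alpha$ and $H=\hat S+\operatorname{diag}(a)$. Since $\hat Sv=0$, the pair $(H,v)$ determines $a$ and $\hat S$. Thus $(H,v,b)$ are coordinates, and the bracket in (5) is
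$$H\otimes I+\sum_\alpha\operatorname{diag}(b_\alpha)\otimes E_\alpha .$$
We drop the constraint $|v|=1$, since (5) is homogeneous in $v$ and reveals $|v|$. The moments of (5) are then polynomials in $\binom{c+1}2+c+cD$ free coordinates.

Diagonalization writes (5) as $|v|^2K^Te^{tB}K$, where $K$ is a $c(\kappa-1)\times(\kappa-1)$ matrix with orthonormal columns. The triples $(|v|,B,K)$ form a manifold of dimension $1+(2c-1)(D+1)$. The number of coordinates exceeds this by $\frac12(c-1)(c-2D)$. As $2D=\kappa^2-\kappa-2$, Lemma 4(ii) gives the negative part of Theorem 1(b). The positive part follows from Lemma 4(i) and the next result.

**Lemma 8.** *If $c\le2D$, the moment map of (5) has injective differential at some point.*

*Proof.* Replace $b$ by $\epsilon b$, and divide the traceless part of each moment by $\epsilon$. The new map is polynomial in $\epsilon$, so it suffices to treat $\epsilon=0$. Put $f(z)=(zI-H)^{-1}v$. At $\epsilon=0$, the generating functions of the scalar part and of the coefficient of $E_\alpha$ are
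$$v^Tf(z)\qquad\text{and}\qquad\sum_ib_{i\alpha}f_i(z)^2 .$$

Divide the classes into blocks numbered $\alpha=1,\dots,\lceil c/2\rceil\le D$. All have size two, except for one of size one when $c$ is odd. Take $H$ block diagonal. On a block $\alpha$ of size two, set
$$H=\begin{pmatrix}\alpha+1&1\\1&\alpha\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix},\qquad b_\alpha=\begin{pmatrix}1\\-1\end{pmatrix}.$$
On a block $\alpha$ of size one, set $H=\alpha$ and $v=b_\alpha=1$. All other entries of $b$ are zero.

Write $x_\alpha=z-\alpha$ and $p_\alpha=x_\alpha^2-x_\alpha-1$. Then $f$ equals $(x_\alpha,1)/p_\alpha$ on a block of size two, and $1/x_\alpha$ on a block of size one. All these poles are distinct, and $(H,v)$ is minimal.

Take a vector in the kernel of the differential. Lemma 5 gives a skew $X$ with $\dot H=XH-HX$ and $\dot v=Xv$, whence $\dot f=Xf$. For each $\alpha\in[D]$ we obtain
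$$\sum_i\dot b_{i\alpha}f_i^2+2\sum_{i,k}b_{i\alpha}X_{ik}f_if_k=0.\tag{6}$$

Consider a block $\beta\ne\alpha$. Its poles occur doubly only in the first sum. No non-zero combination of $x_\beta^2$ and $1$ is divisible by $p_\beta$, so $\dot b_{i\alpha}=0$ for $i$ in block $\beta$. The same conclusion is immediate if $\beta$ has size one. It follows that the terms of the second sum joining blocks $\alpha$ and $\beta$ have, in total, no pole belonging to $\beta$.

If $\alpha$ has size one, this says that $p_\beta$ divides a polynomial of degree at most one. So the $(\alpha,\beta)$ block of $X$ vanishes.

If both blocks have size two, let that block of $X$ have rows $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$. Using (6) for both $\alpha$ and $\beta$ gives
$$\begin{aligned}\xi_1x_\alpha x_\beta+\xi_2x_\alpha-\xi_3x_\beta-\xi_4&=\xi_1p_\beta,\\ \xi_1x_\alpha x_\beta-\xi_2x_\alpha+\xi_3x_\beta-\xi_4&=\xi_1p_\alpha .\end{aligned}$$
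With $\eta=\beta-\alpha\ne0$, comparison of coefficients yields
$$(1+\eta)\xi_1+\xi_2-\xi_3=0=(1-\eta)\xi_1-\xi_2+\xi_3,$$
$$\xi_1+\eta\xi_2=\xi_4=\xi_1-\eta\xi_3 .$$
The first line gives $\xi_1=0$ and $\xi_2=\xi_3$. The second then gives $\xi_2=\xi_3=\xi_4=0$.

Thus $X$ is block diagonal. For a block $\alpha=\{i,k\}$, equation (6) reduces to $\dot b_{i\alpha}x_\alpha^2+4X_{ik}x_\alpha+\dot b_{k\alpha}=0$. For a block $\alpha=\{i\}$, it reduces to $\dot b_{i\alpha}=0$. Hence $X=0$ and $\dot b=0$. ∎

## VII. Identifying a Scaled Covarion Rate Matrix

Absorb a scalar into $Q$ so that $\sum_i\sigma_ir_i=1$. Then $N_R(0)=\operatorname{diag}(\pi)$ and $N_R'(0)=\operatorname{diag}(\pi)Q$, so the curve determines $Q$. Let $\lambda_1,\dots,\lambda_d$ be its distinct non-zero eigenvalues, and keep $v$ and $\hat S$ as in Section VI. As in [9], if $Q\psi=\lambda\psi$ then
$$N_R(t)\psi=\phi_\lambda(t)\operatorname{diag}(\pi)\psi,\qquad \phi_\lambda(t)=v^Te^{t(\hat S+\lambda\operatorname{diag}r)}v .$$
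Since $\phi_0=1$, the remaining information consists exactly of $\phi_{\lambda_1},\dots,\phi_{\lambda_d}$.

Put $\nu=c-1$. In an orthonormal basis beginning with $v$,
$$\hat S=\begin{pmatrix}0&0\\0&H\end{pmatrix},\qquad \operatorname{diag}r=\begin{pmatrix}1&w^T\\w&G\end{pmatrix},$$
where $H$ and $G$ are symmetric of size $\nu$. The $r_i$ are distinct and $v$ is positive, so no eigenvector of $G$ is orthogonal to $w$. There is therefore a unique such basis in which $G=\operatorname{diag}(\rho)$, with $\rho_1<\dots<\rho_\nu$, and $w$ is positive.

Conversely, $\theta=(H,\rho,w)$ determines $(\sigma,S,r)$ up to permutation of classes. Indeed, diagonalize the second matrix, choosing signs that make $v$ positive. Both constructions are locally analytic, so $\theta$ provides $\binom{\nu+1}2+2\nu$ coordinates.

By the Schur complement formula, the Laplace transform of $\phi_\lambda$ is $1/(z-\lambda-\lambda^2g)$, where
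$$g(z,\lambda)=w^T(zI-H-\lambda G)^{-1}w=\frac{q(z,\lambda)}{p(z,\lambda)},\qquad p=\det(zI-H-\lambda G).$$
Here $p$ has degree $\nu$ and is monic in $z$, while $q$ has degree at most $\nu-1$.

For generic $\theta$, the polynomials $p(\cdot,\lambda_k)$ and $q(\cdot,\lambda_k)$ are coprime, as one sees by taking $H$ diagonal. Then $g(\cdot,\lambda_k)$ determines both of them. The class of a generic $\theta$ thus consists of the admissible points in its fiber under the polynomial map
$$\Psi:\theta\mapsto(p,q)\bmod L,\qquad L=\prod_{k=1}^d(\lambda-\lambda_k).$$

The pairs $(p,q)$ lie in an affine space of dimension $\nu^2+2\nu$. Put $e=c-d$. Reduction modulo $L$ forgets the pairs $(Lp_1,Lq_1)$ with
$$\deg p_1<e,\qquad \deg q_1<e-1 .$$
When $e\ge1$, these form a space of dimension $e^2$, and the number of coordinates exceeds the dimension of the target by $e^2-\binom\nu2$. Lemma 4(ii) gives the negative parts of Theorems 1(c) and 2(a).

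For the positive parts we need a combinatorial fact. A *staircase of size $s$* in the complete graph $K_\nu$ consists of distinct vertices $a_1,\dots,a_s$ and, for each $k$, a set of $s+1-k$ edges joining $a_k$ to vertices outside $\{a_1,\dots,a_k\}$. The next lemma is closely related to Klein and Schönheim's decomposition of complete graphs into degenerate graphs [13].

**Lemma 9.** *If $e\ge1$ and $e^2\le\binom\nu2$, then $K_\nu$ contains edge-disjoint staircases of sizes $e$ and $e-1$.*

*Proof.* The hypothesis gives $\alpha:=\nu-1-e\ge0$. Put $\beta=\alpha+1$. For $a\le e$, let *row* $a$ consist of the $\nu-a$ edges from $a$ to larger vertices. For $b\ge\nu+2-e$, let *column* $b$ consist of the $b-1$ edges from $b$ to smaller vertices. It suffices to assign to each row all but $\alpha$ of its edges, and to each column all but $\beta$ of its edges, using no edge twice. The total demand is $e^2$.

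If this is impossible, Hall's theorem gives sets $\mathcal I$ of rows and $\mathcal J$ of columns with
$$\#\{(a,b)\in\mathcal I\times\mathcal J:a<b\}>\alpha|\mathcal I|+\beta|\mathcal J|.\tag{7}$$
This forces $|\mathcal J|>\alpha$ and $|\mathcal I|>\beta$. In particular $e>\beta$.

We may replace $\mathcal I$ by the first $|\mathcal I|$ rows and $\mathcal J$ by the last $|\mathcal J|$ columns. Adjoining a further row $a$ increases the left side of (7) by $\min(|\mathcal J|,\nu-a)>\alpha$, so (7) persists. The same is true of columns. Hence (7) holds for the set of all rows and columns. This means that they contain fewer than $e^2$ edges in total.

But an edge $\{a,b\}$ in no row or column would satisfy $e<a<b\le\beta+1\le e$. So they contain all $\binom\nu2$ edges, a contradiction. ∎

**Lemma 10.** *If $c\le\gamma(d)$, then $d\Psi$ is injective at some point.*

*Proof.* The hypothesis says that $e\le0$ or $e^2\le\binom\nu2$. Choose lines $\ell_i=z-h_i-\lambda\rho_i$, for $i\in[\nu]$, with distinct slopes and no three concurrent. Arrange that $L\ne0$ at each intersection point $x_{ii'}$. Write
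$$\Pi_i=\prod_{k\ne i}\ell_k,\qquad \Pi_{ii'}=\prod_{k\ne i,i'}\ell_k .$$

Take $w=\mathbf 1$ and $H=\operatorname{diag}(h)+\epsilon U$, where $U=(u_{ii'})$ is symmetric with zero diagonal. Describe a tangent vector by $\dot w_i=\omega_i$, by $\dot H_{ii'}=\tau_{ii'}$ for $i\ne i'$, and by $\dot\ell_i=\epsilon\,\xi_i(\lambda)$ with $\xi_i$ affine. Expanding the determinant and its cofactors gives $\dot p/\epsilon=F_1+O(\epsilon)$ and $\dot q=F_2+O(\epsilon)$, where
$$F_1=\sum_i\xi_i\Pi_i-2\sum_{i<i'}u_{ii'}\tau_{ii'}\Pi_{ii'},\qquad F_2=2\sum_i\omega_i\Pi_i+2\sum_{i<i'}\tau_{ii'}\Pi_{ii'} .$$
It suffices to find $U$ for which $F_1=Lp_1$ and $F_2=Lq_1$ force $\xi,\omega,\tau$ to vanish.

At $x_{ii'}$, the only one of the products $\Pi$ that does not vanish is $\Pi_{ii'}$. Hence
$$p_1(x_{ii'})+u_{ii'}\,q_1(x_{ii'})=0\qquad(i<i').\tag{8}$$
We claim that for suitable $U$ this implies $p_1=q_1=0$. If $e\le0$, the degree bounds already give this.

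Otherwise take the staircases of Lemma 9. Set $u_{ii'}=0$ on the first, and let $u_{ii'}\to\infty$ on the second. After rescaling, the limiting equations say that $p_1$ vanishes at the points of the first staircase and $q_1$ at the points of the second.

A polynomial of degree less than $s$ that vanishes at the points of a staircase of size $s$ is zero. This is the classical interpolation argument of [15]. The polynomial has $s$ zeros on the line $\ell_{a_1}=0$, so it is divisible by $\ell_{a_1}$, and the quotient vanishes on a staircase of size $s-1$. The limiting system therefore has only the zero solution. So does (8) for large finite $u_{ii'}$, proving the claim.

Now $F_1=F_2=0$. Evaluating $F_2$ at the points $x_{ii'}$ gives $\tau=0$. Restricting $F_1$ and $F_2$ to each line then gives $\xi_i=0$ and $\omega_i=0$. ∎

With Lemma 4(i), this proves Theorem 2(a). Theorem 1(c) follows, since a generic $Q$ has $d=\kappa-1$.

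For uniqueness we use a fact that goes back to Dixon's construction of symmetric determinantal representations [6]. We give a direct proof.

**Lemma 11.** *A generic $\theta$ is determined by the function $g$ of two variables.*

*Proof.* Let $C(\lambda)$ have columns $(H+\lambda G)^kw$ for $0\le k<\nu$. The polynomial $\det C$ has degree exactly $\binom\nu2$.

For generic $\theta$ its zeros are simple, and $C^TC$ has rank $\nu-1$ at each of them. These are Zariski-open conditions. They hold for generic diagonal $H$, where $\det C$ is a constant multiple of a Vandermonde determinant with simple real zeros.

Suppose $\tilde\theta$ gives the same $g$. Expanding in powers of $1/z$ shows that
$$\tilde C^T\tilde C=C^TC,\qquad \tilde C^T(\tilde H+\lambda\tilde G)\tilde C=C^T(H+\lambda G)C .$$
So the rational matrix $O=\tilde CC^{-1}$ is orthogonal, takes $w$ to $\tilde w$, and conjugates $H+\lambda G$ to $\tilde H+\lambda\tilde G$.

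At a zero of $\det C$, the kernel of $\tilde C$ is non-zero and lies in the line $\ker C^TC=\ker C$. Thus $\tilde C\operatorname{adj}C$ vanishes there, and $O$ has no pole. A polynomial matrix that is orthogonal for real $\lambda$ is bounded on the real line, and hence constant. The orderings of $\rho,\tilde\rho$ and the positivity of $w,\tilde w$ now force $O=I$. ∎

*Proof of Theorem 2(b).* Let $d=\kappa-1$, and fix distinct negative $\lambda_1,\dots,\lambda_{d-1}$. Since $c\le\gamma(d-1)$, Lemmas 10 and 4(i) show that for generic $\theta$ only finitely many $\tilde\theta\ne\theta$ match $g$ at these values.

By Lemma 11, each of these has $\tilde g\ne g$, and so matches $g$ at only finitely many values of $\lambda$. A generic $\lambda_d$ excludes them all. By Fubini's theorem, uniqueness fails only on a null set of $(\lambda_1,\dots,\lambda_d,\theta)$. The map from $Q$ to its non-zero eigenvalues is a submersion where they are simple, so the exceptional parameters form a null set. ∎

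**Remark 1.** Uniqueness can fail on an open set even when the generic class is finite. Let $d=2$ and $c=3$, as for three rate classes under a Kimura two-parameter model. Choose instead a basis of $v^\perp$ in which $w$ lies along the first axis, so that $G_{12}\ne0$. The matrices $H_k=H+\lambda_kG$, for $k=1,2$, determine $H$ and $G$. Reversing the sign of $(H_1)_{12}$ while keeping $H_2$ fixed does not change the curve.

Take positive $r_i$, and give $H$ diagonal entries $-s$ and off-diagonal entry $-\lambda_1G_{12}$. For large $s$ all switching rates are positive, and $(H_1)_{12}=0$. At nearby parameters with $(H_1)_{12}\ne0$, the sign change gives another admissible parameter. It alters $|G_{12}|$, so it is not a permutation of classes.

## VIII. Identifying the Curve from a Finite Tree

We now restore the normalization. As in [2, Section VIII], $\operatorname{tr}N_R(t)$ is a non-negative combination of exponentials $e^{\beta t}$ with $\beta\le0$. It has value $1$ and derivative $-1$ at $t=0$, so its derivative is negative for all real $t$.

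We use two results from outside phylogenetics.

1. *Ax's theorem* [3]. If $y_1,\dots,y_k$ are complex power series in one variable, without constant term and linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.
2. *The real exponential field is o-minimal* [21]. Consequently [7], an infinite definable subset of $\mathbb R$ contains an interval, projections do not raise dimension, and projections with finite fibers preserve it. A definable subset of $\mathbb R^k$ of dimension less than $k$ has measure zero.

Since $R$ is diagonalizable with real eigenvalues, $N_R(t)$ is a definable function of the parameters and $t$.

**Lemma 12.** *Let $\kappa\ge3$. For generic $R\in\mathcal M$, the entries of $N_R(t)$ generate a field of transcendence degree at least $2$ over $\mathbb C$.*

*Proof.* The closure of each model contains a point $R_0$ at which all $Q_i$ equal a matrix $Q$ having two non-zero eigenvalues $\lambda,\lambda'$ with irrational ratio. There $N_{R_0}(t)=\operatorname{diag}(\pi)e^{tQ}$. Choose linear functionals $f_1,f_2$ that take this curve to $e^{\lambda t}$ and $e^{\lambda't}$.

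For each $k$, consider the Wronskian at $t=0$ of the functions $f_1(N_R)^af_2(N_R)^b$ with $0\le a,b\le k$. It is a rational function of the parameters, and it is non-zero at $R_0$. A generic $R$ avoids the zeros of all these countably many functions. Then $f_1(N_R)$ and $f_2(N_R)$ are algebraically independent. ∎

**Lemma 13.** *Let $R$ satisfy the conclusion of Lemma 12, and let $\tilde R\in\mathcal M$. If $N_R(t)\in N_{\tilde R}([0,\infty))$ for infinitely many $t>0$, then $N_{\tilde R}=N_R$.*

*Proof.* The set of such $t$ contains an interval. On it, $N_R(t)=N_{\tilde R}(h(t))$, and taking traces shows that $h$ is analytic and increasing.

Suppose $h$ is not affine. Let $\beta_1,\dots,\beta_a$ and $\tilde\beta_1,\dots,\tilde\beta_b$ be bases of the additive groups generated by the eigenvalues of $R$ and of $\tilde R$. For $t_0$ in the interval, the $a+b$ series
$$\beta_k(t-t_0),\qquad \tilde\beta_k\big(h(t)-h(t_0)\big)$$
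are linearly independent over $\mathbb Q$. By Ax's theorem, they and their exponentials generate a field of transcendence degree at least $a+b+1$.

However, the fields generated by the two families of exponentials both contain the entries of $N_R$. Together they therefore have transcendence degree at most $a+b-2$. Adjoining $t$ and $h$ raises this to at most $a+b$, a contradiction.

Thus $h$ is affine, and the identity $N_R(t)=N_{\tilde R}(h(t))$ extends to all real $t$. The trace at $t=0$ gives $h(0)=0$, and its derivative gives $h'=1$. ∎

*Proof of Theorem 3.* We use a dimension count of the kind applied to generic experiments by Sontag [17]. Fix $R$ as in Lemma 12, and put $k=2n-3$. Consider the definable set of tuples $(\tilde R,s_1,\dots,s_k)$, with $\tilde R\in\mathcal M$ and all $s_a>0$, such that $N_{\tilde R}\ne N_R$ and every $N_R(s_a)$ lies in $N_{\tilde R}([0,\infty))$.

By Lemma 13, this set has finite fibers over $\mathcal M$. Its dimension is therefore at most $\dim\mathcal M<k$, and its projection to $\mathbb R^k$ has measure zero.

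The leaf-to-leaf distances on $T$ determine its $k$ edge lengths, so some $k$ of these distances are linear coordinates on the space of edge lengths. For generic edge lengths, those $k$ distances avoid the null set just found. Any $\tilde R$ that produces the same pairwise distributions, on any tree, must then have $N_{\tilde R}=N_R$.

Strict monotonicity of the trace now shows that all leaf-to-leaf distances agree. Hence the metric trees agree [16]. The converse is immediate. ∎

## References

[1] E. S. Allman and J. A. Rhodes. The identifiability of tree topology for phylogenetic models, including covarion and mixture models. *J. Comput. Biol.*, 13:1101–1113, 2006.

[2] E. S. Allman and J. A. Rhodes. The identifiability of covarion models in phylogenetics. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 6:76–88, 2009. arXiv:0801.2982.

[3] J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.

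[4] E. Baake. What can and what cannot be inferred from pairwise sequence comparisons? *Math. Biosci.*, 154:1–21, 1998.

[5] J. T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. *Math. Biosci.*, 137:51–73, 1996.

[6] A. C. Dixon. Note on the reduction of a ternary quantic to a symmetrical determinant. *Proc. Cambridge Philos. Soc.*, 11:350–351, 1902.

[7] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[8] D. R. Fredkin and J. A. Rice. On aggregated Markov processes. *J. Appl. Probab.*, 23:208–214, 1986.

[9] N. Galtier and A. Jean-Marie. Markov-modulated Markov chains and the covarion process of molecular evolution. *J. Comput. Biol.*, 11:727–733, 2004.

[10] O. Gascuel and S. Guindon. Modelling the variability of evolutionary processes. In *Reconstructing Evolution*, pages 65–107. Oxford University Press, 2007.

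[11] S. Guindon, A. G. Rodrigo, K. A. Dyer, and J. P. Huelsenbeck. Modeling the site-specific variation of selection patterns along lineages. *Proc. Natl. Acad. Sci. USA*, 101:12957–12962, 2004.

[12] R. E. Kalman. Mathematical description of linear dynamical systems. *J. SIAM Control*, 1:152–192, 1963.

[13] R. Klein and J. Schönheim. Decomposition of $K_n$ into degenerate graphs. In *Combinatorics and Graph Theory (Hefei, 1992)*. World Scientific, 1993.

[14] A. Pemmasani. What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587, 2026.

[15] J. Radon. Zur mechanischen Kubatur. *Monatsh. Math.*, 52:286–300, 1948.

[16] C. Semple and M. Steel. *Phylogenetics.* Oxford University Press, 2003.

[17] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12:553–583, 2002.

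[18] M. Steel. A basic limitation on inferring phylogenies by pairwise sequence comparisons. *J. Theor. Biol.*, 256:467–472, 2009. arXiv:0808.2660.

[19] C. Tuffley and M. Steel. Modeling the covarion hypothesis of nucleotide substitution. *Math. Biosci.*, 147:63–91, 1998.

[20] S. Whelan. Spatial and temporal heterogeneity in nucleotide sequence evolution. *Mol. Biol. Evol.*, 25:1683–1694, 2008.

[21] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

[22] J. Wu and E. Susko. Rate-variation need not defeat phylogenetic inference through pairwise sequence comparisons. *J. Theor. Biol.*, 263:587–589, 2010.
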